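# Probabilistic Forecasting of Analytic Stochastic Dynamics at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic forecast is a sample from the law of the future state of a system given its present state. Generative forecasters draw such samples by running an artificial dynamics, and they are observed to be much faster than direct simulation. We prove that forecasting can be exponentially cheaper than simulation. For every stochastic differential equation (SDE) in $\mathbb R^d$ with bounded analytic coefficients, we sample the transition law to Wasserstein accuracy $\varepsilon$ at a worst-case cost polynomial in $d$, the forecast horizon, and $\log(1/\varepsilon)$. The noise may be multiplicative and arbitrarily degenerate: we assume no ellipticity, Hörmander condition, or gradient structure. Pathwise simulation of the same equations can require a power of $1/\varepsilon$ measurements of the noise. Our sampler grows an ensemble out of a point mass and removes the discretization bias by occasionally reweighting its members. Its analysis rests on a new bound on the growth rate of the Malliavin matrix that is polynomial in the dimension. As an application, the two-dimensional Navier–Stokes equations with finitely many forced modes can be forecast, at infinite resolution and any fixed viscosity, with $\operatorname{polylog}(1/\varepsilon)$ operations.

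## 1. Introduction

Forecasts of a randomly forced system are traditionally made by *simulation*: one draws a realization of the forcing and integrates the equations along it. Brownian paths are rough, so this costs a power of $1/\varepsilon$ at accuracy $\varepsilon$, however smooth the equations are. Without noise, analytic equations can be solved in time polynomial in $\log(1/\varepsilon)$ (Bournez et al., 2011).

A forecaster, however, needs only the right conditional law. Chen et al. (2024) exploit this freedom. They learn a non-physical SDE that carries a point mass at the current state to the law of the future state. On the stochastic Navier–Stokes equations, they report that it runs more than a hundred times faster than the numerical solver. This raises a question that precedes any issue of training: is sampling the forecast intrinsically cheaper than simulating the system, and by how much?

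We show that the gap is exponential. For analytic dynamics, a probabilistic forecast can be computed in time polynomial in the number of correct digits, just like a deterministic one. The difficult case, which includes the Navier–Stokes example, is degenerate noise. The forecast is then extremely thin in most directions and may have no density at all.

Our **main contributions** are as follows:

- We sample the transition law of any SDE with bounded analytic coefficients at a cost polynomial in the dimension, the horizon, and $\log(1/\varepsilon)$, without any nondegeneracy assumption (Theorem 3.2).
- We prove that the regularized Malliavin matrix of an analytic SDE does not grow in sudden bursts (Theorem 3.5).
- We show that the bias of a first-order scheme can be removed, up to an exponentially small error, by a rare reweighting of an ensemble (Theorem 3.6).
- We deduce a polylogarithmic forecaster for the untruncated 2d stochastic Navier–Stokes equations (Theorem 4.1).

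## 2. Related Work

**Pathwise and Wasserstein approximation.** Schemes that use only Brownian increments have strong order at most $1/2$ in general (Clark & Cameron, 1980). Davie (2014) passed this barrier by measuring the error in Wasserstein distance, under a nondegeneracy condition. Flint & Lyons (2015) obtained order almost one without such a condition, and they discuss an order-one scheme of Davie. Cubature methods (Lyons & Victoir, 2004) reach high order for smooth test functions. All of these cost a power of $1/\varepsilon$.

**Exact and high-accuracy sampling.** Exact simulation is available for gradient drifts (Beskos & Roberts, 2005) and for elliptic diffusions (Blanchet & Zhang, 2020; Blanchet et al., 2026). High-accuracy samplers have recently been found for diffusion models and log-concave targets (F. Chen et al., 2026a,b; Gatmiry et al., 2026), using the fact that the relevant vector field is a gradient. These are the closest results to ours. We know of no earlier sampler with cost polynomial in $\log(1/\varepsilon)$ for general degenerate equations, even in a fixed dimension.

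**Föllmer processes.** Chen et al. (2024) and Chen & Vanden-Eijnden (2026) study how errors in a learned drift affect transport from a point mass. We take the physical equations as known and study the cost of sampling.

**Tools.** Several ideas are borrowed. Lifting vector fields to the space of random inputs and integrating by parts is the basic mechanism of Malliavin calculus (Bismut, 1981). Theorem 3.5 plays the part usually played by the lemma of Norris (1986). The stability of an analytic function under a small rotation of its Gaussian input adapts an idea of Kane (2011) for polynomials. Rejection sampling with unbiased estimates of the acceptance probability is standard in exact simulation. Our use of mean-value identities follows the walk on spheres (Muller, 1956).

## 3. Setup and Main Results

### 3.1. Conditional Law

Consider the Stratonovich SDE on $\mathbb R^d$
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^m V_i(X_t)\circ dW^i_t,\qquad X_0=x_0. \tag{1}$$
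Our aim is to sample $\mathrm{Law}(X_T)$.

**Assumption 3.1.** For some $M\ge1$, the real vector fields $V_0,\dots,V_m$ extend holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<1/M\}$ and satisfy $|V_i|\le M$ there.

An algorithm may toss fair coins and request $V_i(z)$ to $b$ bits at points of this tube. Its *cost* is the number of bit operations, including the reading and writing of these requests. Polynomial coefficients can be handled by a cutoff, as in Appendix F.2.

### 3.2. Forecasting versus Simulation

**Theorem 3.2.** *There are an absolute constant $C$ and an algorithm with the following property. Under Assumption 3.1, for all $x_0\in\mathbb R^d$, $T>0$ and $\varepsilon\in(0,\frac12)$, it returns $\hat X$ with*
$$W_2\big(\mathrm{Law}(\hat X),\mathrm{Law}(X_T)\big)\le\varepsilon,$$
*and its cost on every run is at most*
$$C\big(d+m+M+T+\log(2+|x_0|)+\log(1/\varepsilon)\big)^C.$$

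The proof is given in Appendix E. When the forecast has a density, the result extends to total variation.

**Corollary 3.3.** *Suppose that $X_T$ has a density $p$ with $\|p(\cdot+h)-p\|_{L^1}\le R|h|^a$ for some $R\ge2$ and $a\in(0,1]$. Then accuracy $\varepsilon$ in total variation is attained at a cost polynomial in the parameters above, $\log R$, and $1/a$.*

Indeed, adding ${\sf N}(0,\sigma^2 I)$ noise to $\hat X$ gives a total variation error of at most $W_2/\sigma+R(\sigma\sqrt d)^a$.

No such rate is possible for pathwise simulation, even with additive scalar noise.

**Proposition 3.4.** *Let $dX^1=dW$ and $dX^2=\cos(X^1)\,dt$, with $X_0=0$. Every function of $n$ fixed Wiener integrals of $W$ is at $L^2$ distance at least $c\,n^{-3/2}$ from $X^2_1$.*

This is an elementary bound of Clark–Cameron type, proven in Appendix F.1.

### 3.3. Growth of the Malliavin Matrix

The sampler proceeds in short *epochs*. Time is appended to the state, so we put $D=d+1$. Fix a large power of two $L\ge\max(D,m+1)$. After rescaling, an epoch concerns vector fields $F_0,\dots,F_m$ that are holomorphic on the unit ball of $\mathbb C^D$, real at real points, and bounded by a small number $\kappa$. Write
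$$\mathcal L=F_0+\tfrac12\sum_{i\ge1}F_i^2 .$$
On $\mathbb R^D$ we multiply the fields by a smooth cutoff equal to one on $\{|z|\le\frac12\}$, so that all real flows are globally defined.

We use a logarithmic time $u\ge-S$, where $S=4L$. Given $A\ge1$ and a Brownian motion $W=(W^0,\dots,W^m)$, consider the artificial dynamics
$$dZ=\sum_{i=0}^mF_i(Z)\circ dw^i,\qquad dw^0=e^u\big(du+A^{-1/2}dW^0\big),\qquad dw^i=e^{u/2}dW^i\ \ (i\ge1). \tag{2}$$
It starts from $Z_{-S}=e^{-L}g$ with $g\sim{\sf N}(0,I)$. The extra noise $W^0$ perturbs the clock. Let $\mathcal J_u$ be the Jacobian of the flow, and set
$$U(u,z)=\big[A^{-1/2}e^uF_0,\ e^{u/2}F_1,\ \dots,\ e^{u/2}F_m\big](z),\qquad Y_u=\mathcal J_u^{-1}U(u,Z_u),$$
$$\mathcal M_u=e^{-2L}I+\int_{-S}^uY_vY_v^T\,dv .$$
This regularized Malliavin matrix measures how far the noise has spread in each direction. Its log-determinant typically increases by $O(L^2)$ in total. The next result shows that the increase is never concentrated in a short time.

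**Theorem 3.5.** *There is an absolute constant $C$ such that, for all large $L$, all $\kappa\le L^{-C}$ and all $A\ge1$, with probability at least $0.99$,*
$$\frac{d}{du}\log\det\mathcal M_u\le\Lambda:=L^C\qquad\text{for all }u\in[-S,0].$$

The proof, in Appendix B, uses no Lie brackets. It combines harmonic measure with Gaussian hypercontractivity. The theorem says that the noise injected during a short step is small, in every direction, compared with the spread already acquired.

### 3.4. Ensembles and Reweighting

From now on $\Lambda$, $A$, $1/\kappa$, $1/r$ and $\delta\sqrt A$ are fixed powers of $L$, specified in the appendices. Divide $[-S,0]$ into steps with endpoints $u_k=-S+k/A$, and into longer half-open *blocks* $I_1,\dots,I_{S\Lambda}$ of length $1/\Lambda$.

**The ensemble.** Members are indexed by $\zeta=(\zeta^0,\dots,\zeta^{S\Lambda})\in\mathbb C^N$, where $\zeta^j\in\mathbb C^D$ and $N=D(S\Lambda+1)$. Let $R_a(x)$ be the rotation by $x$ in the plane $(e_0,e_a)$ of $\mathbb C^{D+1}$, and put
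$$R(\zeta^j)=R_D(\zeta^j_D)\cdots R_1(\zeta^j_1),\qquad q(\zeta^j)=R(\zeta^j)e_0 .$$
Let $\Gamma^0$ be a standard Gaussian $D\times(D+1)$ matrix, and let $\Gamma_u$ be an independent $(m+1)\times(D+1)$ matrix of independent Brownian motions. Member $\zeta$ starts from $e^{-L}\Gamma^0q(\zeta^0)$ and uses the noise $dW=d\Gamma_u\,q(\zeta^j)$ on $I_j$. Let $\bar G_k(\zeta)$ be the resulting solution of (2) at time $u_k$.

The algorithm computes only a discretized version. With $h_k=e^{u_{k+1}}-e^{u_k}$, write $E_0=h_kF_0$ and $E_i=\sqrt{h_k}F_i$ for $i\ge1$, suppressing $k$. Set
$$G_0=\bar G_0,\qquad G_{k+1}(\zeta)=\exp\Big(\sum_{i=0}^m\theta_{k,i}(\zeta)E_i\Big)\big(G_k(\zeta)\big). \tag{3}$$
Here $\exp$ is the time-one flow, and $\theta_{k,i}$ is the increment of $w^i$ over the step, divided by $h_k$ if $i=0$ and by $\sqrt{h_k}$ otherwise. Thus
$$\theta_k(\zeta)=(1,0,\dots,0)+\Xi_k\,q(\zeta^j)\qquad(u_k\in I_j),$$
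where the $\Xi_k$ are independent Gaussian matrices. For every real $\zeta$, $\theta_k(\zeta)$ has the law of one fixed vector $\theta$ with independent coordinates. We have $\theta_i\sim{\sf N}(0,1)$ for $i\ge1$, while $\theta_0$ is Gaussian with mean one and variance in $[1,2]$.

**The test.** For $u_k\in I_j$, call $\zeta^0,\dots,\zeta^{j-1}$ the *old* coordinates, and let $\partial'$ be the derivative in them. For a matrix $B$ with $D$ rows, put $\operatorname{vol}B=\det(BB^*)^{1/2}$. With $E=[E_0,\dots,E_m]$, define
$$v_k=\operatorname{vol}\partial'G_k(0),\qquad \mathcal V_k(\zeta)=\operatorname{vol}\big[\partial'G_k(\zeta),\ \delta^{-1}E(G_k(\zeta))\big].$$
Step $k$ *passes the test* if $v_k\ge e^{-3L^2}$ and if $\mathcal V_k\le Lv_k$ at $L^5$ independent uniform points of the torus $\{|\zeta_a|=r\ \forall a\}$. Each comparison may err by a factor of two.

**The reweighting.** Put $\rho=r/(32LN)$ and $\zeta=\rho y$. Members are weighted by the probability density
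$$\gamma(y)\propto\prod_{a=1}^N(1-y_a^2)^{3L}\quad\text{on }[-1,1]^N .$$
When the test passes, each $E_i$ has, with overwhelming probability, a small *lift* $\hat E_i$: a vector field in $y$ that $y\mapsto G_k(\rho y)$ maps to $E_i$ (Lemma A.1). Moving the state along $E_i$ is then the same as relabeling the members.

For a word $w=(w_1,\dots,w_j)$ in the letters $0,\dots,m$, let $\hat E_w^*$ be the formal adjoint of $\hat E_{w_1}\cdots\hat E_{w_j}$. Put $\eta=1/(100SA)$ and
$$c_w=\frac{\mathbb E[\theta_{w_1}\cdots\theta_{w_j}]}{j!}-\frac{\mathbb E\theta_0^2}{4}\,\mathbf 1\{w=(0,i,i)\text{ for some }i\ge1\},$$
$$f_k=\gamma-\frac{1-\eta}{\eta}\sum_{3\le|w|<L}c_w\hat E_w^*\gamma. \tag{4}$$
The sum in (4) is the bias of one step. It has size $L^CA^{-3/2}$, which is much smaller than $\eta$. Hence $f_k$ is essentially a probability density, and using it with probability $\eta$ cancels the bias.

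### 3.5. Implementation

> **Algorithm 1 (Epoch).**
> 1. Draw $\Gamma^0$.
> 2. For $k=0,\dots,SA-1$:
>    - If step $k$ fails the test, return $G_k(\rho y)$ with $y\sim\gamma$.
>    - Otherwise, with probability $\eta$, return $G_k(\rho y)$ with $y\sim f_k$ (Lemma D.1).
>    - Otherwise draw $\Xi_k$, which defines $G_{k+1}$.
> 3. Return $G_{SA}(\rho y)$ with $y\sim\gamma$.
>
> If an entry of $\Gamma^0$ or of some $\Xi_k$ exceeds $L$ in modulus, return $0$ at once.

**Theorem 3.6.** *The output $\hat Z$ of Algorithm 1 satisfies $|\hat Z|\le\frac14$ and has the following properties.*

*(a) If $\phi$ is smooth and bounded on $\mathbb R^D$ and $\mathcal L\phi=0$ on $\{|z|<\frac12\}$, then*
$$\big|\mathbb E\phi(\hat Z)-\mathbb E\phi(e^{-L}g)\big|\le L^{O(1)}e^{-L}\|\phi\|_\infty .$$

*(b) Suppose that the last coordinate of $F_0$ is a constant $c_*\ge e^{-L/2}$ and that those of $F_1,\dots,F_m$ vanish. Then $\hat Z_D\in[-2c_*/L,\,2c_*]$ except with probability $L^{O(1)}e^{-L}$, and $\hat Z_D\in[c_*/2,\,2c_*]$ with probability at least $0.9$.*

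The proof occupies Appendices C and D. Stopping early causes no bias. It only means that the epoch makes less progress.

> **Algorithm 2 (Forecast).** Put $c_*=\kappa^2/(2M^4)$ and $(x,\tau)=(x_0,0)$. While $T-\tau>e^{-L}$, and at most $\lceil100(T+L)/c_*\rceil$ times:
> 1. Set $\Delta=\min(T-\tau,1)$ and use the local coordinates $z=\big(M(x'-x),\,(\tau'-\tau)/\Delta\big)$.
> 2. Run Algorithm 1 with $F_0=(c_*\Delta MV_0,\ c_*)$ and $F_i=(\sqrt{c_*\Delta}\,MV_i,\ 0)$.
> 3. If $\hat Z_D\in[-2c_*/L,2c_*]$, move $(x,\tau)$ to the point with coordinates $\hat Z$.
>
> Return $x$.

## 4. Forecasting the 2d Navier–Stokes Equations

Consider, on the torus $[0,2\pi]^2$,
$$d\omega+v\cdot\nabla\omega\,dt=(\nu\Delta\omega-\alpha\omega)\,dt+\sum_{i=1}^mg_i\,dW^i,\qquad v=\nabla^\perp(-\Delta)^{-1}\omega, \tag{5}$$
with $\nu>0$ and $\alpha\ge0$. The benchmark of Chen et al. (2024) is of this form, with eight forced modes.

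**Theorem 4.1.** *Let $P\ge2$, and let $\omega_0,g_1,\dots,g_m$ be mean-zero trigonometric polynomials with wavenumbers at most $P$. Suppose that $m$, $\alpha$, $\nu$, $1/\nu$, $T$ and the $L^2$ norms of these polynomials are at most $P$. For $\varepsilon\in(0,\frac12)$, one can sample a trigonometric polynomial $\hat\omega$ with*
$$W_2\big(\mathrm{Law}(\hat\omega),\mathrm{Law}(\omega_T)\big)\le\varepsilon\quad\text{in }L^2$$
*using at most $C(P+\log(1/\varepsilon))^C$ bit operations.*

This is proven in Appendix F.2. The number of resolved modes must grow as $\varepsilon\to0$, while the number of forced modes stays fixed. It is therefore essential that Theorem 3.2 is polynomial in the dimension and involves no hypoellipticity constant.

## 5. Conclusion and Future Work

We have shown that the roughness of the noise, which limits pathwise simulation, is no obstacle to probabilistic forecasting. In particular, the Navier–Stokes forecast has a generative model of size $\operatorname{polylog}(1/\varepsilon)$. Our exponents are large and unoptimized, and we do not claim that the sampler is practical in its present form. It also requires the equations to be known. Natural next questions are to find the optimal exponent and to decide whether a model of this size can be learned from snapshots.

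## A. Conventions and Tools

Throughout, $L$ exceeds an absolute constant. The parameters are chosen in this order: first $\Lambda$; then $r$ and $\delta\sqrt A$; then $A=K^5$, with $K\ge\Lambda$ a large power of $L$; and finally $\kappa=A^{-3}$. Constants $C,c>0$ may depend on the exponents chosen in the first two stages, but never on $A$ or $\kappa$. A quantity is *negligible* if it is at most $L^{O(1)}e^{-L}$, for any fixed exponent. We write $\mathbb D(t)$ for the polydisc of radius $t$ in $\mathbb C^N$.

### A.1. Rough paths

Let $\|w\|$ be the homogeneous $5/2$-variation norm of a geometric rough path, built from Euclidean norms. We use the following standard facts (Friz & Victoir, 2010, Chapters 10 and 13).

**(R1)** Brownian motion on $[0,1]$ in dimension $n\le L^C$ has norm at most $CnL$, except with probability $e^{-L^2}$. The norm of a concatenation is at most a constant times the sum of the norms. Bounded linear maps, and integration against deterministic scalar functions bounded in $C^1$, multiply the norm by at most $L^C$.

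**(R2)** Consider $dz=\sum_iF_i(z)\,dw^i$ in dimensions at most $L^C$. Let the fields be holomorphic and bounded by $\beta$ on the unit ball around the initial point $z_0$. If $\lambda=L^C\beta\|w\|\le\frac1{10}$, then the solution stays within $\lambda$ of $z_0$. Its endpoint is within $\lambda^3$ of
$$z_0+\sum_iF_i(z_0)\int dw^i+\sum_{i,j}(DF_j\,F_i)(z_0)\iint dw^i\,dw^j .$$
The solution is a uniform limit of solutions driven by smooth paths. It therefore obeys the chain rule and is holomorphic in the initial point and in holomorphic parameters. Complex drivers are covered by separating real and imaginary parts. For Brownian drivers one recovers the Stratonovich solution.

Let $\mathcal G$ be the event that $|\Gamma^0|_{HS}\le L^2$ and that $\Gamma$, rescaled to unit time on each step, has norm at most $L^4$. Its complement has negligible probability. Regard $\bar G_k$ as a function of the vectors $q$. Since $\kappa=A^{-3}$, (R2) and Cauchy's estimates give the following on $\mathcal G$:

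> $(*)$ $\bar G_k$ is holomorphic when all the vectors satisfy $|q|<100$. It is bounded by $1/A$ there, and the Jacobians of the flows are within $L^{-2}$ of $I$.

The same holds for $G_k$ whenever the Gaussian entries drawn so far are at most $L$. In particular, all volumes considered below are at most one.

### A.2. Two lemmas

By the Cauchy–Binet formula, $\operatorname{vol}B$ is the norm of the vector of maximal minors of $B$. Hence $\log\operatorname{vol}B$ is plurisubharmonic when $B$ is holomorphic.

**Lemma A.1.** *Let $G$ be holomorphic on $\mathbb D(t)$ and real at real points, with $v=\operatorname{vol}\partial'G(0)>0$. Suppose that $\operatorname{vol}[\partial'G,\delta^{-1}E\circ G]\le\Theta v$ on $\mathbb D(t)$. Then on $\mathbb D(t/4\Theta)$ we have $\operatorname{vol}\partial'G\ge v/2$, and there are holomorphic fields $\hat E_i$ with*
$$DG\,\hat E_i=E_i\circ G,\qquad |\hat E_i|\le2\Theta D\delta .$$
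*They are real at real points and have components only along the old coordinates.*

*Proof.* Let $O$ be a real matrix whose columns are an orthonormal basis of the row space of $\partial'G(0)$, and let $p=\det(\partial'G\,O)$. Then $|p(0)|=v$ and $|p|\le\operatorname{vol}\partial'G\le\Theta v$. The Schwarz lemma gives $|p|\ge v/2$ on $\mathbb D(t/4\Theta)$. Set
$$\hat E_i=O(\partial'G\,O)^{-1}E_i\circ G .$$
In Cramer's rule each numerator is $\delta$ times a maximal minor of $[\partial'G\,O,\delta^{-1}E\circ G]$, so it is at most $\delta\Theta v$. ∎

**Lemma A.2.** *If $g$ is continuous and subharmonic on $\{|z|<3\}$ with $-n\le g\le0$, then for $t\le\frac12$,*
$$\int_{-1}^1\Big(\sup_{|z-x|\le t}g(z)-g(x)\Big)dx\le Cn\sqrt t .$$

*Proof.* By the Jensen and Poisson–Jensen formulas, $g=h+\int\log|\cdot-a|\,d\nu(a)$ on $\{|z|<\frac52\}$. Here $\nu\ge0$ has mass at most $Cn$, and $|\nabla h|\le Cn$ on $\{|z|\le\frac32\}$. It remains to note that $\int_{-1}^1\log(1+t/|x-a|)\,dx\le C\sqrt t$ for every $a$. ∎

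## B. Proof of Theorem 3.5

Run (2) up to time $1$. Let $\mu$ be the random measure with distribution function
$$u\mapsto\min\{\log\det(e^{2L}\mathcal M_u),\,3L^2\}.$$
For dyadic $H\le1$, put
$$\mathcal S(H)=\Big(\sum_I\mathbb E\,\mu(I)^8\Big)^{1/8},$$
where the sum is over dyadic intervals of length $H$ with left endpoint in $[-S,0]$. We first prove that
$$\mathcal S(H)\le CL^3H^c\qquad(e^{-L}\le H\le1). \tag{6}$$
We write $\mathbb E_b$ for conditional expectation given the past at time $b$.

### B.1. A holomorphic family of futures

Fix $b\in[-S,0]$. Let $B$ be the noise on $[b,b+H]$, rescaled to a standard Brownian motion on $[0,1]$, and let $B'$ be an independent copy. For $\alpha,\beta\in\mathbb C$ of modulus at most $\frac12$, put $s=\alpha^2+\beta^2$. Continue (2) from $(Z_b,\mathcal J_b)$ over $t\in[0,1]$, with the substitutions
$$u=b+st,\qquad dW=\alpha\,dB+\beta\,dB' .$$
Let $\tilde Y_t$ be the corresponding matrix $Y$, and put
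$$f(\alpha,\beta)=\log\det\Big(I+|s|\int_0^1\mathcal M_b^{-1/2}\tilde Y_t\tilde Y_t^*\mathcal M_b^{-1/2}\,dt\Big).$$

Call the outcome *good* if $|g|$ and the rough path norms of $W|_{[-S,b]}$ and $(B,B')$ are at most $L^3$. This fails with probability at most $Ce^{-L^2}$. On good outcomes, (R2) shows that $\tilde Y_t$ is holomorphic in $(\alpha,\beta)$ and that $0\le f\le3L^2$. The cutoff on the fields and the truncation in $\mu$ are then inactive.

For real $(\alpha,\beta)\ne0$, the path $(\alpha B+\beta B')/\sqrt s$ is a standard Brownian motion. On good outcomes, $f(\alpha,\beta)$ is therefore the value that $\mu[b,b+s]$ takes when this path is the rescaled noise on $[b,b+s]$.

We restrict $f$ to the curve
$$(\alpha,\beta)=\sqrt H\,\Big(x,\ \frac{1-x^2}{2}\Big),\qquad |x|\le R:=\tfrac12H^{-1/4}.$$
On it, $s(x)=H(1+x^2)^2/4$ is the square of a polynomial. By Cauchy–Binet, $e^f$ is the squared norm of a holomorphic Hilbert-valued function of $x$, so $f$ is subharmonic. At $x=1$ it equals $\mu[b,b+H]$. For real $x$, the correlation of the driving noise with $B$ is $\chi(x)=2x/(1+x^2)$. This correlation is small both near $0$ and near $\infty$.

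### B.2. Harmonic measure and hypercontractivity

Fix a small $\epsilon_0\le\frac12$ and a large power of two $\Theta$, and suppose that $R\ge2\Theta$. Remove from the disc $\{|x|<R\}$ the segment $[-\epsilon_0,\epsilon_0]$ and the real points with $|x|\ge\Theta$. Let $\varpi$ be the harmonic measure of this domain seen from $1$. Then
$$\varpi(|x|\ge y)\le Ca\,\Theta/y\qquad(\Theta\le y\le R), \tag{7}$$
where $a$ is the probability that planar Brownian motion from $1$ reaches $\{|x|=\Theta\}$ before the segment. To see (7), apply the strong Markov property on that circle. The map $x=\Theta\sin z$ identifies the plane slit along the two rays with a strip of width $\pi$, in which a distance $t$ is traveled with probability at most $Ce^{-t}$. By recurrence, $a\to0$ as $\Theta\to\infty$ with $\epsilon_0$ fixed.

Let $T_\chi$ be the Ornstein–Uhlenbeck operator with correlation $\chi$. Nelson's (1973) inequality $\|T_{1/3}X\|_8\le\|X\|_2$ gives
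$$\|T_\chi X-\mathbb EX\|_8\le6|\chi|\,\|X\|_8. \tag{8}$$
For $|\chi|\le\frac13$ this follows from $T_\chi=T_{1/3}T_{3\chi}$, and otherwise it is trivial.

Put $H_i=(2^i\Theta)^4H$. Sums over $i$ run over $i\ge1$ with $H_i\le1$. Define
$$X_b=\mu[b,b+H],\qquad m_b=\mathbb E_b\,\mu[b,b+\tfrac H2],\qquad \Phi_b=\sum_i2^{-i}\mu[b,b+H_i],\qquad\bar\Phi_b=\mathbb E_b\Phi_b .$$

Average the inequality $f(1)\le\int f\,d\varpi$ over $B'$. At a real point $x$, this produces $T_{\chi(x)}$ applied to $\mu[b,b+s(x)]$, with the past frozen. The three parts of the boundary are treated as follows.

- On the segment, $s\le H/2$ and $|\chi|\le2\epsilon_0$.
- On the real points with $2^{i-1}\Theta\le|x|\le2^i\Theta$, we have $s\le H_i$ and $|\chi|\le2/\Theta$.
- On the outer circle, and on outcomes that are not good, we use the bound $3L^2$.

With (7) and (8), we obtain
$$X_b\le m_b+Ca\bar\Phi_b+e_b, \tag{9}$$
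where $e_b\ge0$ satisfies
$$\|e_b\|_8\le C\epsilon_0\|X_b\|_8+C\Theta^{-1}\|\Phi_b\|_8+C\Theta L^2H^{1/4}. \tag{10}$$
Until $\epsilon_0$ and $\Theta$ are fixed below, the constants $C$ do not depend on them.

### B.3. Summation over windows

Let $X_b'=\mu[b+\frac H2,b+H]$ and $t_b=m_b+Ca\bar\Phi_b$. From (9),
$$X_b'\le\min(X_b',t_b)+e_b,\qquad \mathbb E_bX_b'\le Ca\bar\Phi_b+\mathbb E_be_b .$$
Since $m_b\le2\bar\Phi_b$, $m_b\le\mathbb E_bX_b$ and $X_b'\le X_b$, it follows that
$$\mathbb E_b\min(X_b',t_b)^8\le t_b^7\,\mathbb E_bX_b'\le Ca\,\bar\Phi_b^7\,\mathbb E_bX_b+Cm_b^7\,\mathbb E_be_b. \tag{11}$$

Let $b$ range over $\frac H2\mathbb Z\cap[-S,0]$, and write $[\![X]\!]=(\sum_b\mathbb EX_b^8)^{1/8}$. Apart from the first window, $X_b=X'_{b-H/2}+X_b'$. Since $S=4L$, we have $\|\mu[-S,-S+1]\|_8\le e^{-L}$. Hence $[\![X]\!]\le2[\![X']\!]+e^{-L}$. Summing (11) and using the inequalities of Hölder and Young gives
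$$[\![X]\!]\le C\Big(a\sum_b\mathbb E\,\bar\Phi_b^7X_b\Big)^{1/8}+C[\![e]\!]+Ce^{-L}. \tag{12}$$

Put $\Sigma=\sum_i2^{-i/2}\mathcal S(H_i)$. For a dyadic interval $I$, let $\hat\mu(I)$ be the mass of $I$ together with its right neighbor, the neighbor being omitted if $I$ starts at $0$. Then $\mu[b,b+H_i]\le\hat\mu(I)$ for the half-open dyadic interval $I\ni b$ of length $H_i$. Each such $I$ contains at most $2H_i/H$ points $b$, so
$$[\![\Phi]\!]\le C\Theta^{1/2}\Sigma .$$

Next, group the points $b$ by the dyadic interval $Q$ of length $H_1$ that contains them. Let $\Phi^Q=\sum_i2^{-i}\hat\mu(Q_i)$, where $Q_i\supset Q$ is dyadic of length $H_i$. For $b\in Q$ we have $\Phi_b\le\Phi^Q$, and also $\sum_{b\in Q}X_b\le4\Phi^Q$. The inequalities of Hölder and Doob give
$$\sum_b\mathbb E\,\bar\Phi_b^7X_b\le4\sum_Q\mathbb E\Big[\big(\max_b\mathbb E_b\Phi^Q\big)^7\Phi^Q\Big]\le C\sum_Q\mathbb E(\Phi^Q)^8\le C\Sigma^8 .$$
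The last step uses Minkowski's inequality and $(H_i/H_1)^{1/8}\le2^{i/2}$.

Insert these bounds and (10) in (12). Choose $\epsilon_0$ so small that the term $C\epsilon_0[\![X]\!]$ is absorbed on the left. Since there are at most $CL/H$ windows,
$$\mathcal S(H)\le[\![X]\!]\le C\big(a^{1/8}+\Theta^{-1/2}\big)\sum_i2^{-i/2}\mathcal S(H_i)+C\Theta L^3H^{1/8}.$$
Now fix $\Theta$ so that the first coefficient is at most $1/100$, and fix $c\le1/16$ with $\Theta^{4c}\le2$. Then $\sum_i2^{-i/2}H_i^c\le11H^c$. When $R<2\Theta$, the scale $H$ is bounded below and $\mathcal S(H)\le3L^2$. Induction on decreasing $H$ proves (6).

### B.4. From windows to single times

Let
$$\ell_b=\frac{d}{db}\log\det\mathcal M_b=|\mathcal M_b^{-1/2}Y_b|_{HS}^2 .$$
Along the line $(\alpha,\beta)=(\sqrt Hx,0)$, with $|x|\le\frac12H^{-1/2}$, consider
$$\log\Big(1+H\int_0^1|\mathcal M_b^{-1/2}\tilde Y_t|_{HS}^2\,dt\Big).$$
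On good outcomes this function is subharmonic and at most $3L$. It equals $\log(1+H\ell_b)$ at $x=0$. For real $|x|\ge1$ it is at most $f$, since $1+\operatorname{tr}P\le\det(I+P)$ for $P\ge0$.

Use harmonic measure from $0$ in the disc slit along the real points with $|x|\ge1$. As in (7), it gives $\{|x|\ge y\}$ mass at most $C/y$. Whenever the past is good, we get
$$\log(1+H\ell_b)\le C\,\mathbb E_b\sum_{i\ge1:\,4^iH\le1}2^{-i}\mu[b,b+4^iH]+CL\sqrt H .$$
Group the rational times $b$ by dyadic intervals of length $H$ and apply Doob's inequality as before. The supremum over $b$ of the first term has $L^8$ norm at most
$$C\sum_i2^{-i}4^{i/8}\mathcal S(4^iH)\le CL^3H^c .$$
Take $H=1/\Lambda$, with $\Lambda$ a sufficiently large power of $L$. With probability at least $0.99$ the right side is then at most $\log2$ for all rational $b$. By continuity, $\ell_b\le\Lambda$ on $[-S,0]$. ∎

## C. Analysis of the Test

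### C.1. The test usually passes

**Proposition C.1.** *With probability at least $0.95$, every step $k<SA$ passes the test.*

*Proof.* Let $\bar v_k$ and $\bar{\mathcal V}_k$ be defined like $v_k$ and $\mathcal V_k$, with $\bar G_k$ in place of $G_k$.

*Step 1: the central member.* The member $\zeta=0$ uses only the first columns of $\Gamma^0$ and $\Gamma$, and we apply Theorem 3.5 to it. Since $\dot{\mathcal M}_u\le\ell_u\mathcal M_u$, we have $\mathcal M_u\le e\,\mathcal M_b$ when $b$ is the start of the block containing $u$. Hence $|\mathcal M_b^{-1/2}Y_u|^2_{HS}\le e\Lambda$.

For $u_k\in I_j$, differentiating the flow gives $\partial'\bar G_k(0)=\mathcal J_{u_k}[N_0,\dots,N_{j-1}]$, where
$$N_0=e^{-L}\Gamma^0[e_1,\dots,e_D],\qquad N_l=\int_{I_l}Y_u\,d\Gamma_u\,[e_1,\dots,e_D].$$
Given the first columns, $N_l$ has the law of $(\int_{I_l}YY^T)^{1/2}$ times a standard Gaussian $D\times D$ matrix. Such a matrix has a singular value below $\sigma$ with probability at most $D^{3/2}\sigma$, as one sees from the distance of each row to the span of the others. Take $\sigma=1/(100ND)$. With probability at least $0.99$, for every block,
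$$\sum_{l<j}N_lN_l^T\ge\sigma^2\mathcal M_b .$$

Each column of $E$ is at most $2A^{-1/2}$ times the corresponding column of $U(u_k,\cdot)$. Choose $\delta\sqrt A\ge4\sqrt\Lambda/\sigma$. The inequality $\det(I+P)\le e^{\operatorname{tr}P}$ and $(*)$ then give
$$\bar{\mathcal V}_k(0)\le\sqrt e\,\bar v_k,\qquad \bar v_k\ge e^{-2L^2}. \tag{13}$$
Within one block, $\bar v_k$ changes only through $\det\mathcal J_{u_k}$, and hence by a factor of at most two.

*Step 2: nearby complex members.* Let $\boldsymbol\Gamma$ denote the list consisting of $\Gamma^0$ and the increments of $\Gamma$ on each block. A list $\mathbf O$ of complex matrices acts on it by right multiplication. Fix a block $I_j$, and define
$$\Upsilon(\boldsymbol\Gamma\mathbf O)=\max\Big\{-2L^2,\ \max_{u_k\in I_j}\log\bar{\mathcal V}_k(0)\Big\},$$
with $\bar{\mathcal V}_k(0)$ computed from the data $\boldsymbol\Gamma\mathbf O$. On $\mathcal G$, and for matrices of norm at most $50$, this is continuous and plurisubharmonic in $\mathbf O$, with values in $[-2L^2,0]$.

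Number the $N$ elementary rotations so that $(R(\zeta^l))_l=\mathbf R_N(\zeta_N)\cdots\mathbf R_1(\zeta_1)$. Put $r_1=(L^3N^2)^{-2}$, $\Upsilon_0=\Upsilon$, and
$$\Upsilon_a(\boldsymbol\Gamma)=\sup_{|z|\le r_1}\Upsilon_{a-1}(\boldsymbol\Gamma\mathbf R_a(z)).$$
On $\mathcal G$, the function $z\mapsto\Upsilon_{a-1}(\boldsymbol\Gamma\mathbf R_a(z))$ satisfies the hypotheses of Lemma A.2. Real rotations preserve both $\mathcal G$ and the law of $\boldsymbol\Gamma$. Averaging over real angles in $[-1,1]$ therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\Upsilon_a-\Upsilon_{a-1})\big]\le CL^2\sqrt{r_1}.$$
Sum over $a$ and over the blocks. By Markov's inequality, $\Upsilon_N\le\Upsilon_0+1$ for all blocks, except with probability $C/L$.

Since $q^Tq=1$ and $R^TR=I$, the derivative of $q$ equals $R\,[e_1,\dots,e_D]$ times a matrix within $CD^2r_1$ of the identity. Thus $\bar{\mathcal V}_k(\zeta)$ is at most twice the value of $\bar{\mathcal V}_k(0)$ for the rotated data. Together with (13), this shows that with probability at least $0.96$,
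$$\bar{\mathcal V}_k\le20\,\bar v_k\quad\text{on }\mathbb D(r_1),\text{ for all }k<SA. \tag{14}$$
Put $r_2=r_1/80$. By Lemma A.1, on $\mathbb D(r_2)$ each $\bar G_k$ has lifts of size $L^CA^{-1/2}$, and $\operatorname{vol}\partial'\bar G_k\ge\bar v_k/2$.

*Step 3: discretization only relabels the members.* We claim that there are holomorphic maps $T_k:\mathbb D(r_2/4)\to\mathbb D(r_2/2)$, changing only old coordinates, such that
$$G_k=\bar G_k\circ T_k,\qquad|T_k-\mathrm{id}|\le L^CA^{-1/10}. \tag{15}$$

Start from $T_0=\mathrm{id}$. Let $k$ be a multiple of $K$ and let $k<k'\le k+K$. The steps from $k$ to $k'$ lie in one block $I_j$, and their driver depends only on $\zeta^j$. Normalize this driver to match the fields $E_i$ of step $k$.

Let $\bar\Psi$ be the flow, on the index space, of the lifts for $\bar G_k$ along this driver. Let $\Psi$ be the flow along its piecewise linear interpolation. None of $\bar\Psi$, $\Psi$, $T_k$ changes $\zeta^j$. The chain rule therefore gives
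$$\bar G_{k'}=\bar G_k\circ\bar\Psi,\qquad G_{k'}=\bar G_k\circ\Psi\circ T_k ,$$
and we may set $T_{k'}=\bar\Psi^{-1}\circ\Psi\circ T_k$.

The map $\bar\Psi^{-1}\circ\Psi$ is the flow along a closed loop: the interpolation followed by the reversed driver. The loop has norm at most $L^CK$. Its first level vanishes, and its second level is minus the sum of the Lévy areas of the individual steps. That sum is a polynomial of degree at most two in $q$. Its coefficients are sums of at most $K$ independent centered variables of bounded variance in the first two Wiener chaoses. Outside a negligible event, it is thus at most $L^C\sqrt K$ for all $k$, $k'$ and $|q|\le2$.

By (R2), the loop moves points by at most $L^C(A^{-1}K^{1/2}+A^{-3/2}K^3)$. Summing over the $SA/K$ groups of steps gives
$$L^C\big(K^{-1/2}+K^2A^{-1/2}\big)\le L^CA^{-1/10}.$$
For large $A$ all these flows remain in $\mathbb D(r_2)$, so the induction closes and (15) holds.

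*Step 4: conclusion.* Choose $r\le r_2/8$. For large $A$, Cauchy's estimate gives $\|DT_k-I\|\le L^{-2}$ on the closure of $\mathbb D(r)$. By (14) and (15), $\mathcal V_k\le40\bar v_k$ there, and $v_k\ge\bar v_k/4$. Thus $\mathcal V_k\le160v_k$ and $v_k\ge e^{-2L^2}/4$, so the test passes. ∎

### C.2. The test is reliable

Call step $k$ *regular* if $v_k\ge\frac12e^{-3L^2}$ and $\mathcal V_k\le4Lv_k$ on $\mathbb D(r/N)$.

**Lemma C.2.** *Fix the data $\Gamma^0,\Xi_0,\dots,\Xi_{k-1}$, with entries at most $L$. If step $k$ is not regular, it passes the test with probability at most $e^{-L^2}$.*

*Proof.* We may assume that $v_k\ge\frac12e^{-3L^2}$. The function $g=\log_+(\mathcal V_k/2Lv_k)$ is plurisubharmonic and at most $3L^2$. Suppose that $\{g>0\}$ has measure at most $L^{-3}$ on the torus. The Poisson inequality in each variable then gives, on $\mathbb D(r/N)$,
$$g\le\Big(\frac{1+1/N}{1-1/N}\Big)^N\frac3L\le\log2 ,$$
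so the step is regular. Otherwise, all test points miss $\{g>0\}$ with probability at most $(1-L^{-3})^{L^5}$. ∎

## D. Proof of Theorem 3.6

At a regular step, Lemma A.1 provides lifts which, in the variable $y=\zeta/\rho$, are holomorphic on $\mathbb D(2)$ and bounded by $\delta_*=L^CA^{-1/2}$. Write $G(y)=G_k(\rho y)$ and $\beta=NL^3\delta_*$.

### D.1. Sampling the corrected weights

Let $\bar\gamma$ be obtained from $\gamma$ by replacing each $1-y_a^2$ with $\max(1-y_a^2,\frac12)$, keeping the normalizing constant. Then $\bar\gamma=\gamma$ on $\mathcal Q=[-2^{-1/2},2^{-1/2}]^N$. The integral of $\bar\gamma$ over $[-1,1]^N\setminus\mathcal Q$ is at most $CN\sqrt L\,2^{-3L}$, which is negligible.

**Lemma D.1.** *At a regular step, $|\hat E_w^*\gamma|\le2\beta^{|w|}\bar\gamma$ on $[-1,1]^N$ for $|w|\le L$. Moreover, $f_k$ can be sampled, up to a negligible total variation error, with $L^C$ evaluations of the lifts.*

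*Proof.* Let $a$ be uniform on $\{1,\dots,N\}$ and let $\xi$ be uniform on the unit circle. For holomorphic $g$, Cauchy's formula gives
$$\hat E_i^*g(y)=-\operatorname{div}(g\hat E_i)(y)=-NL^3\,\mathbb E\big[\xi^{-1}(g\hat E_i^a)(y+L^{-3}\xi e_a)\big].$$
Iterating yields an unbiased estimator of $\hat E_w^*\gamma(y)$. It uses $|w|$ values of the lifts, and one value of the polynomial $\gamma$ at a point $y+h$ with $|h|_1\le L^{-2}$. At that point,
$$|\gamma(y+h)|\le\bar\gamma(y)\prod_a(1+6|h_a|)^{3L}\le2\bar\gamma(y).$$
The estimator is therefore bounded by $2\beta^{|w|}\bar\gamma(y)$, which proves the first claim.

To estimate the sum in (4), choose a uniform length in $\{3,\dots,L-1\}$ and uniform letters, and divide by the probability of the chosen word. Since $|c_w|\le C^{|w|}$, the result is bounded by $L^CA^{-3/2}\bar\gamma$. Recall that $1/\eta=400LA$. Taking real parts, for large $A$ we obtain an unbiased estimator $\hat f$ of $f_k$ with $|\hat f-\gamma|\le\bar\gamma/2$.

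Now propose $y\sim\gamma$. Reject it if $y\notin\mathcal Q$, and otherwise accept it with probability $\hat f(y)/2\gamma(y)\in[\frac14,\frac34]$. An accepted point has density proportional to $f_k\mathbf 1_{\mathcal Q}$. Integration by parts gives $\int f_k=1$, and $\int_{\mathcal Q^c}|f_k|$ is negligible. Returning $y=0$ after $10L$ rejections adds a negligible error. ∎

### D.2. Cancellation of the bias: part (a)

Normalize $\|\phi\|_\infty=1$, and let
$$a_k=\int\phi(G_k(\rho y))\,\gamma(y)\,dy .$$
Consider a regular step. The density $\gamma$ vanishes to order $3L$ on the boundary of the cube. For smooth $\psi$ and $|w|\le L$, integration by parts therefore gives
$$\int\gamma\,(E_w\psi)\circ G=\int(\hat E_w^*\gamma)\,\psi\circ G,\qquad E_w=E_{w_1}\cdots E_{w_j}. \tag{16}$$

Let $E_\theta=\sum_i\theta_iE_i$. Taylor's formula reads
$$\phi\circ e^{E_\theta}=\sum_{j<L}\frac{E_\theta^j\phi}{j!}+\int_0^1\frac{(1-t)^{L-1}}{(L-1)!}\,E_\theta^L(\phi\circ e^{tE_\theta})\,dt .$$
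Evaluate this at $G(y)$, and average over $y\sim\gamma$ and over $\theta$. By (16) and Lemma D.1, the remainder contributes at most
$$C\beta^L\,\mathbb E|\theta|_1^L\le(CL^2\beta)^L,$$
which is negligible. This bound involves no derivative of $\phi$.

The terms of orders one and two have mean
$$h_k\mathcal L\phi+\tfrac12(\mathbb E\theta_0^2)\,E_0^2\phi=-\tfrac14(\mathbb E\theta_0^2)\sum_{i\ge1}E_0E_i^2\phi,$$
because $\mathcal L\phi=0$ near the image of $G$. For each real index, $\theta_k$ is independent of the past and has the law of $\theta$. Hence, up to a negligible error,
$$\mathbb E[a_{k+1}\mid\text{past}]=a_k+\sum_{3\le|w|<L}c_w\int(\hat E_w^*\gamma)\,\phi\circ G .$$
By (4), and again up to a negligible error,
$$(1-\eta)\,\mathbb E[a_{k+1}\mid\text{past}]+\eta\int f_k\,\phi\circ G=a_k .$$

Consider the process that equals $a_k$ while the algorithm runs and $\phi(\hat Z)$ after it stops. When the test fails, the conditional mean of $\phi(\hat Z)$ is exactly $a_k$. When a regular step passes, the last identity and Lemma D.1 apply. An irregular step passes with negligible probability, by Lemma C.2, and a large Gaussian entry also has negligible probability. The mean of the process thus changes negligibly at each of the $SA$ steps. Since $\mathbb Ea_0=\mathbb E\phi(e^{-L}g)$, this proves (a). The bound $|\hat Z|\le\frac14$ follows from $(*)$.

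### D.3. Progress of the clock: part (b)

The last coordinate of $G_k(\zeta)$ is
$$O(L^2e^{-L})+c_*\big(e^{u_k}-e^{-S}\big)+c_*\sum_{l<k}h_l\big(\theta_{l,0}(\zeta)-1\big).$$
Each block contributes to the last sum the inner product of a unit vector $q$ with a Gaussian vector whose coordinates have variance at most $C/A$. Outside a negligible event, the sum is therefore at most $L^CA^{-1/2}\le1/L$ in modulus, for all $k$ and all real $\zeta$. This gives the first assertion.

By Proposition C.1, and since $SA\eta=0.01$, the algorithm reaches its last line with probability at least $0.93$. There $u_k=0$, which gives the second assertion. ∎

## E. Proof of Theorem 3.2

Let $L$ be the least power of two exceeding $C_0\big(d+(m+1)M^4(T+1)+\log(1/\varepsilon)\big)$, with $C_0$ a large absolute constant. In Algorithm 2 the fields are holomorphic and bounded by $\kappa$ on the unit ball, whose real points satisfy $\tau'<T$. Moreover
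$$\mathcal L=c_*\Delta\Big(\partial_\tau+V_0+\tfrac12\sum_iV_i^2\Big),\qquad c_*\ge L^{-O(1)} .$$

**Termination.** Let $\Pi(t)=t$ for $t\ge1$ and $\Pi(t)=1+\log t$ for $t\le1$. This function is concave, and $\Pi'(T-\tau)=1/\Delta$. By Theorem 3.6(b), each epoch raises $\Pi(T-\tau)$ by at most $2c_*/L$, and lowers it by at least $c_*/2$ with conditional probability at least $0.9$. In particular, $T-\tau\le T+C$ throughout. A total decrease of $T+L$ ends the loop. By Azuma's inequality, this occurs within the allowed number of epochs, except with probability $e^{-L}$.

**Accuracy.** Let $\psi\in C_b^\infty$ be $1$-Lipschitz with $|\psi|\le1$, and put
$$\phi(x,\tau)=\mathbb E\,[\psi(X_{T-\tau})\mid X_0=x].$$
This function is smooth for $\tau<T$ and satisfies $\mathcal L\phi=0$. By Cauchy's estimates, the $V_i$ have Lipschitz constant $M^2$, and the Itô drift has Lipschitz constant $C(m+1)M^4$. Gronwall's lemma and our choice of $L$ give, in the relevant range of times,
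$$|\phi(x,\tau)-\phi(x',\tau')|\le e^{L/10}\big(|x-x'|+|\tau-\tau'|^{1/2}\big). \tag{17}$$

In each epoch, apply Theorem 3.6(a) to $\phi$ times a cutoff that equals one on $\{|z|\le\frac12\}$. Together with (17), this shows that the epoch changes $\mathbb E\phi(x,\tau)$ by at most $L^{O(1)}e^{-2L/5}$. At termination, $|\phi(x,\tau)-\psi(x)|\le e^{-2L/5}$. There are $L^{O(1)}$ epochs, so
$$|\mathbb E\psi(\hat X)-\mathbb E\psi(X_T)|\le e^{-L/4}.$$

The Prokhorov distance between the two laws is thus at most $Ce^{-L/8}$. By Strassen's theorem there is a coupling in which $|\hat X-X_T|\le Ce^{-L/8}$, except with probability $Ce^{-L/8}$. Both $\hat X-x_0$ and $X_T-x_0$ have fourth moments at most $L^{O(1)}$. By Cauchy–Schwarz, $W_2^2\le L^{O(1)}e^{-L/16}\le\varepsilon^2$.

**Cost.** The algorithm makes $L^{O(1)}$ evaluations of $G_k$, its derivative, and the lifts. Each evaluation of $G_k$ composes at most $SA$ flows (3).

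Each flow is holomorphic for complex times $|t|\le2$, and its Picard map is a strict contraction there. Truncating Taylor series in $t$ at degree $O(b)$, and computing their coefficients from values at roots of unity, gives $b$ bits of the flow in time polynomial in $b$ and $L$. Derivatives are obtained by finite differences, with errors controlled by Cauchy's estimates.

At a regular step, the matrices inverted in Lemma A.1 have norm at most one and determinant at least $e^{-4L^2}$ in modulus. The ratios $\gamma(y+h)/\gamma(y)$ are needed only on $\mathcal Q$, and the $c_w$ are explicit Gaussian moments.

It follows that $L^{O(1)}$ bits, for both the arithmetic and the random variables, determine the test within its allowed factor of two. They also determine all outputs and acceptance probabilities within $e^{-L^2}$, outside an event of negligible probability. On that event, we stop any computation that exceeds its time budget and let the epoch return $0$. By (17), these errors do not affect the bounds above. The cost on every run is polynomial in $L$ and $\log(2+|x_0|)$. ∎

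## F. Remaining Proofs

### F.1. Proof of Proposition 3.4

The second Wiener chaos kernel of $X_1^2=\int_0^1\cos W_t\,dt$ is
$$-\tfrac12\int_0^1e^{-t/2}\,\mathbf 1_{[0,t]}\otimes\mathbf 1_{[0,t]}\,dt .$$
As an operator, its negative dominates $\frac12e^{-1/2}$ times the kernel $1-\max(s,s')$. The eigenvalues of the latter are $\pi^{-2}(j-\frac12)^{-2}$. The second chaos kernel of a square-integrable function of $n$ Wiener integrals has rank at most $n$. By orthogonality of the chaoses and the Eckart–Young theorem, the mean square error is at least $c\sum_{j>n}j^{-4}\ge c\,n^{-3}$. ∎

### F.2. Proof of Theorem 4.1

Let $\lambda=C\log(P/\varepsilon)$. Below, "polynomial" means polynomial in $P$ and $\lambda$. Let $\Pi_n$ be the projection on wavenumbers at most $n\ge P$, and let $\omega^n$ be the Galerkin solution with the same noise. Put $\|f\|_\sigma=\|e^{\sigma|\nabla|}f\|_{L^2}$ and $\mathcal E=\sum_i\|g_i\|_0^2$.

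**A priori bounds.** Itô's formula and the exponential martingale inequality give
$$\sup_{t\le T}\|\omega_t\|_0^2\le\|\omega_0\|_0^2+\mathcal ET+\mathcal E\lambda/\nu,$$
except with probability $e^{-\lambda}$. The same holds for $\omega^n$. Outside an event of probability $3e^{-\lambda}$, one polynomial $R\ge1$ therefore bounds both solutions in $L^2$. It also bounds, in the norm $\|\cdot\|_{1/P}$, both $\omega_0$ and the stochastic convolution started at any time. We work outside this event.

**Spatial truncation.** We follow the Gevrey method of Foias & Temam (1989). Let $B(f,g)=\operatorname{div}(g\,\nabla^\perp(-\Delta)^{-1}f)$. The embeddings $H^1\subset L^4$ and $L^{4/3}\subset H^{-1/2}$, applied to the moduli of the Fourier coefficients, give
$$\|e^{\nu t\Delta/2}B(f,g)\|_\sigma\le C(\nu t)^{-3/4}\|f\|_\sigma\|g\|_\sigma. \tag{18}$$

Choose an inverse polynomial $t_1$ such that $R\nu^{-3/4}t_1^{1/4}$ is small and $\nu t_1\le1/P$. By (18), the mild equation is a contraction on $[t_0,t_0+t_1]$ in the norm $\sup_t\|f_t\|_{\nu(t-t_0)/2}$. It is also a contraction on $[0,t_1]$ in the norm $\sup_t\|f_t\|_{1/P}$. With $\sigma=\nu t_1/2$, we conclude that for all $t\le T$,
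$$\|\omega_t\|_\sigma\le4R,\qquad\|(1-\Pi_n)\omega_t\|_0\le4Re^{-\sigma n}.$$
Now apply (18), with weight zero, to $\Pi_n\omega-\omega^n$ on successive intervals of length $t_1$. This gives
$$\|\omega_T-\omega_T^n\|_0\le CR\,2^{T/t_1}e^{-\sigma n},$$
which is at most $\varepsilon/4$ for a polynomial $n$.

**Analytic cutoff.** In Fourier coordinates, $\omega^n$ solves an SDE of polynomial dimension with additive noise and a quadratic drift $V$. Multiply $V$ by
$$\chi(z)=1-\big(1-e^{-z\cdot z/4R^2}\big)^k .$$
For $|\operatorname{Im}z|\le R/k$ we have $|1-e^{-z\cdot z/4R^2}|\le1+C/k$, and hence
$$|\chi(z)|\le Ck\,e^{-|\operatorname{Re}z|^2/4R^2}.$$
The modified SDE thus satisfies Assumption 3.1, with $M$ polynomial in $P$, $\lambda$ and $k$. Its coefficients can be evaluated in polynomial time.

On the real ball of radius $2R$ we have $|1-\chi|\le(1-1/e)^k$, while the size and the Lipschitz constant of $V$ there are polynomial and independent of $k$. By Gronwall's lemma, for a polynomial $k$ the modified solution stays within $\varepsilon/4$ of $\omega^n$ up to time $T$.

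**Conclusion.** Apply Theorem 3.2 to the modified SDE with accuracy $\varepsilon/4$, and project the output onto the ball of radius $R$. The projection is nonexpansive and fixes $\omega_T$ outside the exceptional event. The a priori tail bound gives $\omega_T$ a polynomial fourth moment. The exceptional event therefore contributes at most a polynomial times $e^{-\lambda/4}$ to $W_2$, and this is at most $\varepsilon/4$ by the choice of $\lambda$. ∎
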